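\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{Spurious boundaries in boundary tracking\\ for reachable sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boundary tracking computes the boundary of an Euler approximation to the reachable set of a Lipschitz differential inclusion. We ask whether this discrete boundary resembles the exact one in position and in size. For the algorithm of Rieger and Wawryk, we prove that it converges to the exact boundary when all interior points are stable values of the endpoint map, with first order for linear systems with convex data. In general it does not converge. In every dimension $d\ge 6$, there is an inclusion whose reachable set from a point is a box, but whose approximations on uniform dyadic meshes lose $99\%$ of its volume and have as many boundary points as a full grid has points, up to logarithms. On uniform meshes, a slightly larger random blow-up radius restores convergence for every bounded Lipschitz inclusion with convex compact values. The expected number of boundary points at mesh size $\rho$ is then $O(\rho^{1-d})$ whenever the reachable set has finite outer Minkowski content.
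\end{abstract}

\textbf{Mathematics Subject Classification:} 93B03, 34A60, 65L20.

\textbf{Keywords:} Reachable sets; Boundary tracking; Stable values; Round-off; Computational complexity.

\section{Introduction}

Grid methods for reachable sets advance a finite subset of a lattice with mesh size $\rho$ by set-valued Euler steps. After each step, the image is enlarged by a small blow-up radius and intersected with the lattice. The results converge to the reachable set in the Hausdorff distance \cite{Beyn,RW:optimal}, but in $\R^d$ they typically have $\rho^{-d}$ elements, up to a constant.

The boundary tracking algorithm of Rieger \cite{Rieger} computes only a few boundary layers of these discrete sets. Rieger and Wawryk \cite{RW} extend it to nonuniform meshes by means of the restriction operator from \cite{RW:grid}, and choose the meshes adaptively. Their heuristic cost estimator treats $\rho^{d-1}$ times the number of boundary points as the surface area of a full-dimensional reachable set. They leave rigorous performance bounds as an open problem.

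\medskip

Both algorithms reproduce the boundary of the \emph{discrete} set exactly. A Hausdorff error bound, however, does not distinguish a solid set from a fine skeleton, so it does not show that the output is close to the boundary of the \emph{exact} set, or that it is small. Perimeter estimates for exact reachable sets, such as those in \cite{Cannarsa}, do not show this either. It is known that rounding can thin out the image of a lattice under a map, see \cite{Guiheneuf}. We therefore ask whether the tracked boundary resembles the exact boundary in position and in size. We are not aware of earlier results on either question.

\medskip

After fixing the setting in Sections \ref{sec:notation} and \ref{sec:setting}, we show in Section \ref{sec:stable} that the scheme from \cite{RW} shadows all exact solutions by a single continuous map. Hence it cannot lose points that are reachable in a topologically stable way. This holds for all admissible nonuniform meshes, and it fails for every smaller blow-up radius. For linear systems with convex data, we obtain first-order convergence of the boundaries, and $O(\rho^{1/2-d})$ boundary points on quasi-uniform meshes. On such meshes, the bound improves to $O(\rho^{1-d})$ on average over time if the right-hand side contains balls of a fixed radius around a Lipschitz vector field.

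In Section \ref{sec:examples}, we show that two things can go wrong on uniform dyadic meshes. For a smooth shear of a cube, round-off produces $\rho^{1/2-d}$ boundary points, up to logarithms. For $d\ge 6$, there is a Lipschitz inclusion whose reachable set from a point is a box, while the tracked boundary becomes dense in most of this box and has $\rho^{-d}$ points, up to logarithms.

Finally, we remove both defects for uniform meshes in Section \ref{sec:random}. One additional layer of blow-up makes the boundaries converge. A single random number, drawn before the computation, makes their expected size at most proportional to a surface area of the exact reachable set.

\section{Notation}\label{sec:notation}

We equip $\R^d$, $d\ge2$, with the maximum norm $\|\cdot\|$. For $A\subset\R^d$, we write $B_r(A)$ for the closed $r$-neighborhood, $|A|$ for the Lebesgue measure, and $\#A$ for the cardinality. The one-sided distance is $\dist(A,A'):=\sup_{x\in A}\inf_{x'\in A'}\|x-x'\|$, and $\dist_H$ is the Hausdorff distance. The letters $c$ and $C$ denote positive constants that do not depend on the fineness of the discretization.

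For $\rho>0$ and compact $A$, we set
\[\Delta_\rho:=\rho\Z^d,\quad \pi^a_\rho(A):=B_a(A)\cap\Delta_\rho,\quad \pi_\rho:=\pi_\rho^{\rho/2},\]
and we call $B_{\rho/2}(z)$ the cell of $z\in\Delta_\rho$. Considering each point of $A$ and each coordinate separately shows that
\begin{equation}\label{dilation}
\pi_\rho^s(\pi^a_\rho(A))=\pi_\rho^{a+s}(A)\quad\forall\,a\ge\rho/2,\ \forall\,s\in\rho\N_0.
\end{equation}

Let $M\subset\Delta_\rho$ be finite and nonempty. Its boundary $\partial^0M$ consists of the points of $M$ at distance $\rho$ from $\Delta_\rho\setminus M$. For $j\ge1$, the layer $\partial^jM$ consists of the grid points at distance $j\rho$ from $M$. Boundary tracking works with $\partial^0M$, $\partial^1M$, $\partial^2M$ and one inner layer. Each of these has at most $5^d\#\partial^0M$ elements, and $\#\partial^0M\le3^d\#\partial^1M$, so it suffices to count $\partial^0M$ or $\partial^1M$. Any cube that meets both $M$ and $\Delta_\rho\setminus M$ meets $\partial^0M$.

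\section{Reachable sets and their approximations}\label{sec:setting}

We work in the setting of \cite{RW}. The set $X_0\subset\R^d$ is nonempty, compact and path-connected. The map $F$ has nonempty, convex and compact values in $B_P(0)$, and it is $L$-Lipschitz with respect to $\dist_H$, where $L,P>0$. The set $\mc S(t)$ of all solutions of
\[\dot\xi(s)\in F(\xi(s))\ \text{for almost every}\ s\in(0,t),\quad\xi(0)\in X_0,\]
is compact in the uniform norm \cite[Chapter 2]{Aubin}. The reachable set is $\mc R(t):=\{\xi(t):\xi\in\mc S(t)\}$, and the Euler map is $\phi_h(p):=p+hF(p)$.

For $Lh\le1/4$, every solution $\xi$ and every $p\in\R^d$, we have
\begin{align}
\dist(\xi(t+h)-\xi(t),hF(p))&\le Lh\|p-\xi(t)\|+\tfrac12LPh^2,\label{local:1}\\
\dist(\phi_h(p),\mc R(t+h))&\le(1+Lh)\dist(p,\mc R(t))+LPh^2.\label{local:2}
\end{align}
The first estimate is Jensen's inequality for the distance to $F(p)$. For the second, let $x\in\mc R(t)$ be nearest to $p$, and let $v\in F(x)$. The curve $s\mapsto x+sv$ has defect at most $LPs$, so by Filippov's theorem \cite[Section 2.4]{Aubin}, some solution from $x$ ends within $\int_0^he^{L(h-s)}LPs\,ds\le LPh^2$ of $x+hv$.

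\medskip

An \emph{admissible discretization} of $[0,T]$, see \cite[Definition 5.1]{RW}, consists of nodes $0=t_0<\ldots<t_n=T$ with steps $h_k=t_k-t_{k-1}\le\frac1{4L}$, and mesh sizes $\rho_0\le\frac{P}{8L}$ and $\rho_k=2LPh_k^2$, $k\ge1$, whose quotients are powers of $4$. We set
\[\alpha_k:=(1+Lh_k)\tfrac{\rho_{k-1}}2,\qquad
\chi_k:=\begin{cases}\rho_k/2,&\rho_{k-1}<\rho_k,\\0,&\text{otherwise}.\end{cases}\]
The algorithm from \cite{RW} returns the pairs $(\partial^0M_k,\partial^1M_k)$ of the sets
\begin{equation}\label{scheme}
M_0:=\pi_{\rho_0}(X_0),\qquad M_k:=\pi_{\rho_k}^{\alpha_k+\chi_k}(\phi_{h_k}(M_{k-1})).
\end{equation}
For $\rho_{k-1}<\rho_k$, the projection is written in \cite{RW} as $\pi_{\rho_k}\circ\pi_{\rho_{k-1}}^{\alpha_k}$, which is the same by \eqref{dilation}. According to \cite[Theorem 4.7]{RW}, we have
\begin{equation}\label{error}
\dist_H(M_k,\mc R(t_k))\le E\quad\forall\,k\in[0,n],
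\end{equation}
where
\[E:=\tfrac{\rho_0}2e^{LT}+\sum_{k=1}^ne^{L(T-t_k)}\Big[(e^{Lh_k}-1)\Big(Ph_k+\tfrac{(1+Lh_k)^2}{Lh_k}\tfrac{\rho_{k-1}}2\Big)+\chi_k\Big].\]
The square bracket is at least $LPh_k^2+\rho_{k-1}/2$. In particular, $\rho_k\le2E$ for all $k$.

We call the discretization \emph{$\Gamma$-uniform} if $\rho_j\le\Gamma\rho_k$ for all $j,k$, and \emph{uniform} if $\Gamma=1$. Quasi-uniform means $\Gamma$-uniform with fixed $\Gamma$. In this case $E\le Ch$, where $h:=\max_kh_k$.

\medskip

One half of the convergence of the boundaries is automatic.

\begin{lemma}\label{lem:half}
Let $A$ be compact, and consider a sequence of sets $M\subset\Delta_\rho$ with $\rho\to0$ and $\dist_H(M,A)\to0$. Then $\dist(\partial A,\partial^0M)\to0$.
\end{lemma}

\begin{proof}
A cube centered on $\partial A$ contains a smaller cube at positive distance from $A$. Hence it eventually meets both $M$ and $\Delta_\rho\setminus M$. Now cover $\partial A$ by finitely many such cubes of any given radius.
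\end{proof}

\section{Boundary tracking and stable values}\label{sec:stable}

\subsection{Stable values of the endpoint map}

The following definition applies the stable values of Hurewicz and Wallman \cite[Chapter VI]{Hurewicz} to the endpoint map. A similar quantitative notion is used in \cite{Edelsbrunner}. For topological certificates of exact reachability, see \cite{Chertovskih} and the references therein.

\begin{definition}
For $\eps>0$, let $\mc R_\eps(t)$ be the set of all $y\in\R^d$ that are attained by every continuous map $g:\mc S(t)\to\R^d$ with $\sup_\xi\|g(\xi)-\xi(t)\|\le\eps$. A point is stable at time $t$ if it lies in $\mc R_\eps(t)$ for some $\eps>0$.
\end{definition}

The sets $\mc R_\eps(t)$ are closed. Adding a constant to $g$ shows that
\begin{equation}\label{nested}
B_\eps(\mc R_\eps(t))\subset\mc R(t)\quad\text{and}\quad B_s(\mc R_{\eps+s}(t))\subset\mc R_\eps(t)\quad\forall\,s\ge0.
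\end{equation}

\begin{lemma}\label{lem:section}
If there is a continuous map $z\mapsto\xi_z$ from $B_\eps(y)$ to $\mc S(t)$ with $\xi_z(t)=z$, then $y\in\mc R_\eps(t)$.
\end{lemma}

\begin{proof}
For $g$ as in the definition, the map $z\mapsto y+z-g(\xi_z)$ sends $B_\eps(y)$ into itself. At a Brouwer fixed point, we have $g(\xi_z)=y$.
\end{proof}

\subsection{Continuous shadowing}

Rounding is discontinuous, so the discrete trajectories do not define a map $g$ as above. We work instead with the sets
\[U_k:=\{p\in\R^d:\pi_{\rho_k}(p)\subset M_k\}.\]
They are open, because their complements are locally finite unions of cells.

\begin{lemma}\label{lem:step}
If $p\in U_{k-1}$, then $\conv\pi_{\rho_{k-1}}(p)+h_kF(p)\subset U_k$.
\end{lemma}

\begin{proof}
Write $\rho:=\rho_{k-1}$ and $V:=\pi_\rho(p)\subset M_{k-1}$. The set $V$ is a product of sets consisting of one or two consecutive multiples of $\rho$. Therefore $B_s(\conv V)=B_s(V)$ for all $s\ge\rho/2$.

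Let $u\in\conv V$, $v\in h_kF(p)$ and $z\in\pi_{\rho_k}(u+v)$. Since $\rho_k/2\le\rho/2+\chi_k$, there is $x\in V$ with $\|z-v-x\|\le\rho/2+\chi_k$. From $\|x-p\|\le\rho/2$, we get $\dist(v,h_kF(x))\le Lh_k\rho/2$. Hence $\dist(z,\phi_{h_k}(x))\le\alpha_k+\chi_k$, and $z\in M_k$.
\end{proof}

It is shown in \cite[Proposition 12]{Rieger} that the radius $\alpha_k$ preserves chain-connectedness. The next theorem shows that it also prevents the formation of holes at stable points.

\begin{theorem}\label{thm:shadow}
For every admissible discretization and every $k\in[0,n]$, there is a continuous map $g_k:\mc S(t_k)\to U_k$ with $\sup_\xi\|g_k(\xi)-\xi(t_k)\|\le E$. Consequently,
\begin{equation}\label{solid}
\mc R_E(t_k)\cap\Delta_{\rho_k}\subset M_k\quad\text{and}\quad
\partial^0M_k\subset B_E(\mc R(t_k))\setminus\mc R_{3E}(t_k).
\end{equation}
\end{theorem}

\begin{proof}
Define $e_0:=0$ and $e_k:=(1+Lh_k)e_{k-1}+\rho_{k-1}/2+LPh_k^2$. Then $e_k\le E$. We construct $g_k$ with error at most $e_k$, starting from $g_0(\xi):=\xi(0)$.

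Assume that $g_{k-1}$ is given. For $\xi\in\mc S(t_k)$, put $p(\xi):=g_{k-1}(\xi|_{[0,t_{k-1}]})$ and
\[G(\xi):=\conv\pi_{\rho_{k-1}}(p(\xi))+\big(h_kF(p(\xi))\cap B_\lambda(\xi(t_k)-\xi(t_{k-1}))\big),\]
where $\lambda:=Lh_ke_{k-1}+\frac12LPh_k^2$. The values of $G$ are nonempty by \eqref{local:1}, they are convex, and the graph of $G$ is compact. Every $z\in G(\xi)$ lies in $U_k$ by Lemma \ref{lem:step}, and satisfies
\[\|z-\xi(t_k)\|\le\rho_{k-1}/2+e_{k-1}+\lambda<e_k.\]
Thus the graph of $G$ is a compact subset of the open set
\[\Omega:=\{(\xi,z)\in\mc S(t_k)\times U_k:\|z-\xi(t_k)\|<e_k\}.\]
By Cellina's theorem \cite[Section 1.12, Theorem 1]{Aubin}, every $\eta$-neighborhood of the graph of an upper semicontinuous map from a metric space to the nonempty convex subsets of $\R^d$ contains the graph of a continuous function. For small $\eta$, this neighborhood lies in $\Omega$, and we obtain $g_k$.

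A grid point $z\in\mc R_E(t_k)$ is a value of $g_k$, so $\{z\}=\pi_{\rho_k}(z)\subset M_k$. If $z\in\mc R_{3E}(t_k)$, this applies to all its neighbors by \eqref{nested} and $\rho_k\le2E$. Together with \eqref{error}, this proves \eqref{solid}.
\end{proof}

\begin{remark}
The blow-up radius cannot be reduced. Let $F(x)=\{Lx\}$, truncated outside a large cube, let $X_0=[0,1]^d$, and take a uniform discretization for which $\nu:=1/(Lh)$ is an odd integer. The elements of $(\nu+1)(\Z+\frac12)\rho\subset\rho\Z$ have distance exactly $(1+Lh)\rho/2$ from $(1+Lh)\rho\Z$. With any smaller radius, the scheme therefore misses a family of grid hyperplanes with spacing $O(h)$, although all interior points of $\mc R(T)$ are stable.
\end{remark}

\subsection{Convergence of the tracked boundaries}

The following consequences apply in particular to the adaptive meshes of \cite{RW}. Note that $\mc S(t)$ is convex for a linear system $\dot\xi\in A\xi+W$ with convex $W$ and $X_0$.

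\begin{corollary}\label{cor:converge}
\begin{itemize}
\item[i)] If all interior points of $\mc R(T)$ are stable, then $\dist_H(\partial^0M_n,\partial\mc R(T))\to0$ as $E\to0$.
\item[ii)] If $\mc S(t_k)$ is convex or $F$ is single-valued, then
\[\partial^0M_k\subset B_{3E}(\partial\mc R(t_k))\quad\text{and}\quad\#\partial^0M_k\le\rho_k^{-d}|B_{4E}(\partial\mc R(t_k))|.\]
\item[iii)] If $\mc S(t_k)$ is convex, then $\dist_H(\partial^0M_k,\partial\mc R(t_k))\le3E$ and $\#\partial^0M_k\le CE\rho_k^{-d}$.
\end{itemize}
\end{corollary}

\begin{proof}
i) By \eqref{nested}, every compact subset of the interior of $\mc R(T)$ lies in a single set $\mc R_\eps(T)$. Apply \eqref{solid} and Lemma \ref{lem:half}.

ii) Every cube in $\mc R(t_k)$ satisfies the hypothesis of Lemma \ref{lem:section}. In the convex case, interpolate multilinearly between solutions that end at its vertices. In the single-valued case, use the backward flow. For $z\in\partial^0M_k$, statement \eqref{solid} now shows that $B_{3E}(z)$ meets both $\mc R(t_k)$ and its complement. The cell of $z$ thus lies in $B_{4E}(\partial\mc R(t_k))$.

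iii) Let $y\in\partial\mc R(t_k)$, and let $u$ be the vector of signs of an outer normal at $y$. Then $\dist(y+su,\mc R(t_k))=s$. For $s>2E$, a grid point nearest to $y+su$ is not in $M_k$, so $B_{s+E}(y)$ meets $\partial^0M_k$. The rest follows from ii) and the convexity of $\mc R(t_k)$.
\end{proof}

\subsection{Right-hand sides with interior}

When the system can move in all directions, the surrogate surface areas of \cite{RW} are bounded on average.

\begin{theorem}\label{thm:interior}
Assume that $B_\gamma(f(x))\subset F(x)$ for all $x$, with $\gamma>0$ and a Lipschitz vector field $f$.
\begin{itemize}
\item[i)] For all but countably many $t$, all interior points of $\mc R(t)$ are stable.
\item[ii)] For every $\Gamma$, there is $C$ such that all admissible $\Gamma$-uniform discretizations of $[0,T]$ satisfy
$\sum_{k=1}^nh_k\rho_k^{d-1}\#\partial^1M_k\le C$.
\end{itemize}
\end{theorem}

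\begin{proof}
Let $L_f$ be a Lipschitz constant and $\Theta_t$ the flow of $f$. Put $\Lambda:=e^{L_f(T+1)}$ and $\mu:=\gamma/(1+L_f(T+1))$. For $\|u\|\le\mu$, the curve $s\mapsto\Theta_s(y)+su$ solves the inclusion on $[0,T+1]$. Appending these curves to a solution that ends at $y$, we obtain from Lemma \ref{lem:section} that
\begin{equation}\label{growth}
\Theta_s(\mc R(t))\subset\mc R_{\mu s}(t+s)\quad\forall\,t\ge0,\ \forall\,s\in(0,T+1].
\end{equation}
In particular, the sets $A_t:=\Theta_{-t}(\mc R(t))$ increase. We set $A_t:=\emptyset$ for $t<0$.

i) If $\Theta_t(z)$ is an unstable interior point of $\mc R(t)$, then by \eqref{growth}, $z$ lies in no $A_s$ with $s<t$. Choose a cube $Q$ with rational vertices and $z\in Q\subset A_t$. Then $t=\min\{s:Q\subset A_s\}$, which leaves countably many possibilities.

ii) We may assume that $h$ is so small that $s:=\Lambda(h+3E)/\mu\le1$ and $\lambda_k:=\rho_k/(\gamma h_k)<1$. A point $z\in B_h(\partial^1M_k)$ lies within $h+3E$ of $\mc R(t_k)$, and outside $\mc R_{E+h}(t_k)$ by \eqref{solid}. By \eqref{nested} and \eqref{growth}, it follows that
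\[\Theta_{-t_k}(z)\in A_{t_k+s}\setminus A_{t_k-s}.\]
As $s\le C\min_kh_k$, every point lies in at most $C$ of these differences. Hence $\sum_k|B_h(\partial^1M_k)|\le C|A_{T+1}|$. If we tile $\R^d$ by cubes $Q$ of side $h$, there are thus at most $Ch^{-d}$ pairs $(k,Q)$ for which $Q$ meets $\partial^1M_k$. It remains to prove
\begin{equation}\label{per:cube}
\#(Q\cap\partial^1M_k)\le C(h/\rho_k)^{d-1}\quad\forall\,k\ge1.
\end{equation}

The set $M_k$ consists of the grid points in the convex sets $B_{\alpha_k+\chi_k}(\phi_{h_k}(x))$, $x\in M_{k-1}$. Each of them has diameter at most $Ch$ and contains $B_{\gamma h_k/2}(p)$ for some $p\in\gamma h_k\Z^d$. At most $C$ different points $p$ occur for the sets that meet $B_{\rho_k}(Q)$. Let $V$ be the union of the sets belonging to one $p$, and take $p$ as the origin. Convexity of the individual sets yields $B_{\rho_k/2}(\sigma V)\subset(\sigma+\lambda_k)V$ for all $\sigma\ge0$. The cell of a grid point in $B_{\rho_k}(V)\setminus V$ therefore lies in $(1+3\lambda_k)V\setminus(1-\lambda_k)V$. This set has measure at most $C\lambda_kh^d$, which proves \eqref{per:cube}.
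\end{proof}

\begin{remark}
For each point $x$ in its four layers, the algorithm computes grid points within $O(\rho_k)$ of $\partial\phi_{h_{k+1}}(x)$, of which there are $O(h^{1-d})$. In the setting of part ii) with convex $X_0$, the exact cost $\hat C$ from \cite[Section 6.1]{RW} is therefore $O(h^{2-3d})$. The corresponding count for the plain Euler scheme has order $h^{-1-3d}$.
\end{remark}

\section{Spurious boundaries}\label{sec:examples}

In this section, $T$ is an integer, $L,P\ge1$ are powers of two, and the discretization is uniform with $h=2^{-m}$ and large $m$. The subdivision rule of \cite{RW} can generate all these \emph{dyadic} discretizations from its initial one. We write
\[q:=\rho/h=2LPh\quad\text{and}\quad\theta_m:=(1-Lh)q/2.\]
The values of $F$ will be products of intervals, so each step of \eqref{scheme} acts coordinatewise. A coordinate with velocity $v$ is shifted by any element of $\rho J(v)$, where
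\[J(v):=\{j\in\Z:|j-v/q|\le(1+Lh)/2\}.\]
This set consists of two consecutive integers if $\dist(v/q,\Z+\frac12)\le Lh/2$, and of one integer otherwise. In particular,
\begin{equation}\label{threshold}
J(v)=\{0\}\ \text{for}\ |v|<\theta_m,\qquad J(\pm\theta_m)=\{0,\pm1\}.
\end{equation}

\subsection{A rough boundary for a smooth flow}

One smooth function can oscillate at the threshold \eqref{threshold} of all fine dyadic meshes.

\begin{lemma}\label{lem:psi}
Given $L$ and $P$, there is $\psi\in C^\infty(\R)$ with support in $[0,1]$ and $|\psi|,|\psi'|\le1$ that has the following property. For every large $m$, there is an interval $I_m\subset[0,1]$ of length at least $1/(6m^2)$ on which $\psi=\theta_m$ at the even multiples of $\rho$, and $0<\psi<\theta_m$ at the odd multiples.
\end{lemma}

\begin{proof}
Let $I_m$ be the middle third of $(\frac1{m+1},\frac1m)$. Let $\zeta_m$ be rescaled copies of one smooth bump, supported in these open intervals and equal to $1$ on $I_m$. With $\rho^{(m)}:=2LP4^{-m}$, set
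\[\psi(s):=\sum_{m\ge m_0}\zeta_m(s)\Big(\theta_m-2^{-m^2}\sin^2\frac{\pi s}{2\rho^{(m)}}\Big).\]
The $C^j$ norm of the $m$-th term is $O(m^{2j}2^{-m}+4^{mj}2^{-m^2})$, which is summable for every $j$. Choose $m_0$ sufficiently large.
\end{proof}

\begin{theorem}\label{thm:hair}
Let $L=P=T=1$, $X_0=[0,1]^d$ and $F(x)=\{(0,\psi(x_1),0,\ldots,0)\}$. Then all sufficiently fine dyadic discretizations satisfy
\[c\,\rho^{1/2-d}|\log\rho|^{-2}\le\#\partial^0M_n\le C\rho^{1/2-d}.\]
\end{theorem}

\begin{proof}
The set $\mc R(1)$ is a diffeomorphic image of a cube, so Corollary \ref{cor:converge} ii) gives the upper bound. We have $M_0=X_0\cap\Delta_\rho$, and only the second coordinate ever changes. For $x_1\in I_m$, by \eqref{threshold}, its final values are the grid points of $[0,1+n\rho]$ if $x_1/\rho$ is even, and of $[0,1]$ if $x_1/\rho$ is odd. Hence at least $cm^{-2}\rho^{1-d}$ columns contain $n=(\rho/2)^{-1/2}$ boundary points each.
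\end{proof}

Thus the surrogate surface area can diverge even when the boundaries converge.

\subsection{A box that is tracked as a skeleton}

Next we construct a reachable set with many unstable interior points. The first ingredient is a variant of Kaufman's singular map of a cube onto a square \cite{Kaufman}, which we split into its individual scales. Fix an integer $N\ge2$, and let $D:=\{0,\ldots,7\}$.

\begin{lemma}\label{lem:kaufman}
There are $c_0>0$ and maps $f_j:\R^3\to8^{-j}[0,7]^2$, $j\ge1$, with Lipschitz constants $O((5/8)^j)$, which vanish outside $[-2,N+2]^3$ and have the following properties.
\begin{itemize}
\item[i)] In every unit lattice cube in $[-2,N+2]^3$, the sum $f:=\sum_jf_j$ attains each value in $[0,1]^2$ at distance at least $c_0$ from the boundary of the cube.
\item[ii)] For every $x$, there is $\nu\in\{1,2\}$ with $8^jf_j(x)_\nu\in D$ for all $j$.
\end{itemize}
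\end{lemma}

\begin{proof}
Choose $64$ disjoint closed cubes $Q_a$, $a\in D^2$, of side $1/5$ in $(0,1)^3$. Choose Lipschitz functions $\zeta_a:\R^3\to[0,1]$ with disjoint supports in $(0,1)^3$ and $\zeta_a=1$ on $Q_a$. The map
\[g:=\sum_{a\in D^2}\big(a_1\min(2\zeta_a,1),\ a_2\max(2\zeta_a-1,0)\big)\]
equals $a$ on $Q_a$, and each of its values has a coordinate in $D$.

The cubes of level $0$ are the unit lattice cubes in $[-2,N+2]^3$. A cube of level $j-1$ is the image of $[0,1]^3$ under a map $\iota(x)=5^{1-j}x+x_0$. On this cube we set $f_j:=8^{-j}g\circ\iota^{-1}$, and we declare the sets $\iota(Q_a)$ to be cubes of level $j$. Outside the cubes of level $j-1$, we set $f_j:=0$.

A nested sequence of cubes with labels $a^1,a^2,\ldots$ shrinks to a point $x$ with $f(x)=\sum_j8^{-j}a^j$, which proves i). We have $8^jf_j(x)\in D^2$ unless $x$ lies in a cube of level $j-1$ but in none of level $j$. This happens for at most one $j$, and then $8^jf_j(x)$ is a value of $g$. This proves ii).
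\end{proof}

The system will add the terms $f_j$ one after the other. Let
\[b(s):=\max(0,6s(1-s)),\quad\ell_j:=\tfrac1{j(j+1)},\quad b_j(\tau):=\ell_j^{-1}b\big((\tau-2+\tfrac1j)/\ell_j\big).\]
The functions $b_j$ have integral $1$ and are supported on consecutive subintervals of $[1,2]$. Exact integration of the velocities $\sum_j8^{-j}a_jb_j$ with $a_j\in D$ produces all of $[0,1]$. The scheme produces the set
\[Z:=\bigcup_{a_1,a_2,\ldots\in D}\ \rho\sum_{j\ge1}\sum_{k}J\big(8^{-j}a_jb_j(t_k)\big),\]
which has vanishing density in the grid. To prove this, we adapt the classical three-point argument for lattice points on convex curves \cite{Jarnik}.

\begin{lemma}\label{lem:thin}
We have $\rho\,\#Z\le Cm^3h^{1/6}$.
\end{lemma}

\begin{proof}
Fix $j$ and $v\in8^{-j}D$. If $v<q\ell_j/4$, then $vb_j<\frac38q\le\theta_m$, and all sets $J(vb_j(t_k))$ equal $\{0\}$. Hence only the digits $a_1,\ldots,a_{j_*}$ matter, where $j_*\le Cm$ and $8^{j_*}\le Cm^2/h$.

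Now let $v\ge q\ell_j/4$. We call $k$ resonant if $J(vb_j(t_k))$ has two elements. On the support of $b_j$, the sequence $\omega_k:=vb_j(t_k)/q$ is a quadratic polynomial in $k$ with leading coefficient $-\gamma$, where
\[\gamma=6h^2v/(q\ell_j^3)\quad\text{satisfies}\quad h^2\le\gamma\le Ch\]
uniformly in $j$. Let $k-u<k<k+w$ be resonant with $u+w\le\gamma^{-1/3}$. Then
\[w\omega_{k-u}-(u+w)\omega_k+u\omega_{k+w}=-\gamma uw(u+w)\in[-\tfrac14,0).\]
Replacing the three values of $\omega$ by the nearest elements of $\Z+\frac12$ turns the left-hand side into an integer, and changes it by at most $(u+w)Lh\le Lh^{1/3}<\frac12$. This integer must be $0$, so $\gamma uw\le Lh$.

Applying this to the first, the middle and the last resonant index in an interval of length $\gamma^{-1/3}$ shows that the interval contains at most $2+2\sqrt{Lh/\gamma}\le C\sqrt{h/\gamma}$ of them. At most $2\gamma^{1/3}/h$ such intervals cover the indices in the support of $b_j$. Therefore at most $C\gamma^{-1/6}h^{-1/2}\le Ch^{-5/6}$ indices are resonant.

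Each choice of digits thus contributes at most $1+Cj_*h^{-5/6}$ points to $Z$, and $\#Z\le Cm^3h^{-11/6}$.
\end{proof}

Now we assemble the counterexample.

\begin{theorem}\label{thm:box}
Let $d\ge6$, $\eta\in(0,1)$, $T=6$ and $X_0=\{0\}$. There are $L$, $P$ and $F$ as in Section \ref{sec:setting} such that $\mc R(T)$ is a $d$-dimensional box, and a box $K\subset\mc R(T)$ with $|K|\ge(1-\eta)|\mc R(T)|$, such that the dyadic discretizations satisfy the following as $m\to\infty$.
\begin{itemize}
\item[i)] We have $\rho^d\#(M_n\cap K)\to0$, and hence $\limsup\rho^d\#M_n\le\eta|\mc R(T)|$.
\item[ii)] We have $\dist(K,\partial^0M_n)\to0$.
\item[iii)] We have $\#\partial^0M_n\ge c\,\rho^{-d}|\log\rho|^{-2}$.
\end{itemize}
\end{theorem}

\begin{proof}
It suffices to treat $d=6$. Additional coordinates with velocities in $[0,1]$ evolve independently and contribute full intervals of grid points.

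Let $w(x):=\min(1,\dist(x,[-2,N+2]^3))$. Let $\beta:\R\to[-1,1]$ be a Lipschitz function with support in $[4,5]$ and integral $0$ that equals $1$ on an interval of length $1/4$. For $(\tau,x,y)\in\R\times\R^3\times\R^2$, define $F$ by
\begin{align*}
\dot\tau&\in[1,1+b(\tau-5)],\\
\dot x&\in b(\tau)[-3,N+3]^3+b(\tau-3)[-1,1]^3,\\
\dot y&\in\textstyle\sum_jb_j(\tau)f_j(x)+b(\tau-2)w(x)[0,1]^2+\beta(\tau)\psi(x_1)(1,1).
\end{align*}
The suprema and Lipschitz constants of the $b_j$ grow polynomially in $j$, while those of the $f_j$ decay exponentially. We can therefore fix powers of two $L$ and $P$ that are valid for every $\psi$ with $|\psi|,|\psi'|\le1$, and then take $\psi$ from Lemma \ref{lem:psi}.

\medskip

\textit{Step 1: The exact reachable set.}
We have $\tau=t$ up to time $5$. At time $3$, the reachable states are given by $x\in Q:=[-3,N+3]^3$ and $y\in f(x)+w(x)[0,1]^2$. Since $f(x)=0$ or $w(x)=0$, we have $y\in[0,1]^2$.

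During $[3,4]$, the component $x$ moves to any $x'\in B_1(x)$. Let $x'\in B_1(Q)$. If $B_1(x')$ meets $\partial Q$, where $w=1$, then every $y\in[0,1]^2$ is reachable together with $x'$. Otherwise $B_1(x')$ lies in the interior of $Q$ and contains a unit lattice cube in $[-2,N+2]^3$, so the same holds by Lemma \ref{lem:kaufman} i).

The period $[4,5]$ has no net effect on $(x,y)$, and afterwards only $\tau$ changes. Thus
\[\mc R(6)=[6,\tau_*]\times[-4,N+4]^3\times[0,1]^2\]
with some $\tau_*>6$. We set $K:=[6,\tau_*]\times[1,N]^3\times[0,1]^2$, which has the required volume for large $N$.

\medskip

\textit{Step 2: The discrete set at time $4$.}
For large $m$, the number $1/q$ is an integer, so $J(1)=\{1/q\}$, and the discrete clock is exact up to time $5$. The possible discrete displacements of $x$ during $[3,4]$ are the grid points of a cube $[-\ell,\ell]^3$ with $\ell=1+O(h)$. For a grid point $x'\in[0,N]^3$, let $Y(x')$ be the set of all $y$ with $(4,x',y)\in M_{4/h}$.

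A discrete trajectory that reaches $x'$ at time $4$ has a constant component $x\in[-2,N+2]^3$ during $[1,3]$. Hence $w(x)=0$, and Lemma \ref{lem:kaufman} ii) shows that one coordinate of $y$ lies in $Z$. As $y$ is bounded by \eqref{error}, Lemma \ref{lem:thin} yields
\begin{equation}\label{few}
\max_{x'}\#Y(x')=o(\rho^{-2}).
\end{equation}
On the other hand, let $y\in[0,1]^2$. By Lemma \ref{lem:kaufman} i), there is $x$ with $\|x-x'\|\le1-c_0$ and $(3,x,y)\in\mc R(3)$. Some point of $M_{3/h}$ lies within $E$ of this state, and it can be moved to $x'$ once $1-c_0+E\le\ell$. Thus
\begin{equation}\label{dense}
\dist([0,1]^2,Y(x'))\le E\le Ch.
\end{equation}

\textit{Step 3: The discrete set at time $6$.}
After time $5$, only the clock moves. Hence $M_n=\mc T\times M'$, where $M'$ is the set of pairs $(x,y)$ reached at time $5$. By chain-connectedness \cite[Proposition 3.4]{RW} and \eqref{error}, the set $\mc T$ is an interval of between $c/\rho$ and $C/\rho$ grid points.

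Since $\psi$ vanishes on $[1,N]$, the fiber of $M'$ over $x'\in[1,N]^3$ is $Y(x')$. So \eqref{few} and \eqref{error} imply i). By i) and \eqref{error}, all cubes of a given radius centered in $K$ eventually meet both $M_n$ and $\Delta_\rho\setminus M_n$, which is ii).

For iii), consider the grid points $x'\in[0,1]^3$ with $x_1',x_1'+\rho\in I_m$ and even $x_1'/\rho$. There are at least $cm^{-2}\rho^{-3}$ of them. By \eqref{threshold}, the fiber of $M'$ over such an $x'$ contains the grid points of $Y(x')+[0,q/4]^2$. By \eqref{dense}, this set contains $ch^{-2}$ disjoint squares of side $q/4$, and hence $c\rho^{-2}$ grid points. Over the neighbor $x'':=x'+(\rho,0,0)$, nothing moves during $[4,5]$, so the fiber is $Y(x'')$, which has $o(\rho^{-2})$ points by \eqref{few}. Every $y$ in the first fiber and not in the second gives $\#\mc T$ boundary points. Therefore $\#\partial^0M_n\ge cm^{-2}\rho^{-6}$.
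\end{proof}

\section{Boundary tracking with a random blow-up}\label{sec:random}

We return to general $F$ and $X_0$, and fix a uniform admissible discretization. Put
\[\alpha:=(1+Lh)\tfrac\rho2,\qquad r_*:=\tfrac{\rho}{4Lh}=\tfrac12Ph\ge\rho,\qquad\eps:=8Pe^{LT}h.\]
For $\kappa\in\{0,1\}$ and $r\ge0$, we consider the scheme
\begin{equation}\label{random:scheme}
N_0^r:=\pi_\rho^{\rho/2+r}(X_0),\qquad N_k^r:=\pi_\rho^{\alpha+Lhr+\kappa\rho}(\phi_h(N^r_{k-1})).
\end{equation}
For $\kappa=r=0$, this is \eqref{scheme}.

For $r<r_*$, the new scheme can be carried out on boundaries. Indeed, the tracking step in \cite[Section 3, Theorem 8]{Rieger} admits any radius $\alpha+\beta$ with $0\le\beta<\min\{(1-3Lh)\rho,(1-Lh)\rho/2\}$, which includes $\beta=Lhr<\rho/4$. By \eqref{dilation}, the term $\kappa\rho$ with $\kappa=1$ then adds one layer to the resulting set $M$. The new outer layer is $\partial^2M$, and the new boundary consists of its neighbors in $\partial^1M$.

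\medskip

The order of convergence is unchanged.

\begin{lemma}\label{lem:enclose}
For $r\in[0,2r_*]$, we have $B_{\rho/2}(N_k^r)\subset B_\eps(\mc R(t_k))$. If $\kappa=1$, we also have $\pi_\rho(\mc R(t_k))\subset N_k^r$.
\end{lemma}

\begin{proof}
Let $e_k:=\dist(N^r_k,\mc R(t_k))$. We have $e_0\le\frac54Ph$, and \eqref{local:2} gives $e_k\le(1+Lh)e_{k-1}+3\rho$. Since $3\rho/(Lh)=6Ph$, it follows that $e_k+6Ph\le e^{LT}(e_0+6Ph)\le\eps$, which proves the first claim.

The second claim is clear for $k=0$. Assume that it holds for $k-1$. Let $\xi\in\mc S(t_k)$ and $z\in\pi_\rho(\xi(t_k))$, and choose $p\in\pi_\rho(\xi(t_{k-1}))\subset N^r_{k-1}$. By \eqref{local:1}, we have $\dist(z,\phi_h(p))\le\rho+Lh\rho/2+\rho/4\le\alpha+\rho$, so $z\in N_k^r$.
\end{proof}

The coupling of the two radii in \eqref{random:scheme} lets us translate whole discrete trajectories, in spite of the rounding.

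\begin{lemma}\label{lem:shift}
For all $r\ge0$ and $k\in[0,n]$, we have $N_k^r\cup\partial^1N_k^r\subset N_k^{r+\rho}$.
\end{lemma}

\begin{proof}
Let $u\in\{-\rho,0,\rho\}^d$. We show $N_k^r+u\subset N_k^{r+\rho}$ by induction. The case $k=0$ is clear, and the step follows from
\[\dist(z+u,\phi_h(x+u))\le\dist(z,\phi_h(x))+Lh\rho.\qedhere\]
\end{proof}

We now average over $r$, as in the coarea formula or in the region growing technique for graph cuts \cite{Leighton}.

\begin{theorem}\label{thm:random}
Let $F$ and $X_0$ be as in Section \ref{sec:setting}, let the discretization be uniform, and let $r$ be uniformly distributed in $[0,r_*)$.
\begin{itemize}
\item[i)] Let $\kappa=1$. As $h\to0$, for any choice of the values $r$, we have
\[\dist_H(\partial^0N_n^r,\partial\mc R(T))\to0\quad\text{and}\quad\rho^d\#N_n^r\to|\mc R(T)|.\]
Moreover, for all $k\in[0,n]$,
\begin{equation}\label{expected}
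\mathbb E\,\#\partial^1N_k^r\le16e^{LT}\,\frac{|B_\eps(\mc R(t_k))\setminus\mc R(t_k)|}{\eps}\,\rho^{1-d}.
\end{equation}
\item[ii)] If $\kappa=0$, then \eqref{expected} holds with the numerator $|B_\eps(\mc R(t_k))\setminus\mc R_{2E}(t_k)|$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\kappa=1$. Lemma \ref{lem:enclose} gives $|\mc R(T)|\le\rho^d\#N_n^r\le|B_\eps(\mc R(T))|$. It also shows that a point of $\partial^0N_n^r$ lies within $\eps$ of $\mc R(T)$ and has a neighbor outside $\mc R(T)$. Hence $\partial^0N_n^r\subset B_\eps(\partial\mc R(T))$. Together with Lemma \ref{lem:half}, this proves both limits.

For either value of $\kappa$, the function $\nu(r):=\#N_k^r$ is nondecreasing. By Lemma \ref{lem:shift},
\[\mathbb E\,\#\partial^1N_k^r\le\frac1{r_*}\int_0^{r_*}\big(\nu(r+\rho)-\nu(r)\big)\,dr\le\frac\rho{r_*}\,\#\big(N_k^{2r_*}\setminus N_k^0\big).\]
The cells of the points counted on the right lie in $B_\eps(\mc R(t_k))$. If $\kappa=1$, they do not meet $\mc R(t_k)$ by Lemma \ref{lem:enclose}. If $\kappa=0$, they do not meet $\mc R_{2E}(t_k)$ by \eqref{nested} and \eqref{solid}. We compare volumes and use $\eps/r_*=16e^{LT}$.
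\end{proof}

At time $T$, the bound \eqref{expected} is $o(\rho^{1/2-d})$ for every inclusion in our class. It is $O(\rho^{1-d})$ if $\mc R(T)$ has finite outer Minkowski content, i.e.\ if $|B_\eps(\mc R(T))\setminus\mc R(T)|=O(\eps)$. This order is optimal when $\mc R(T)$ has interior points, because every grid line through a fixed cube in $\mc R(T)$ meets $\partial^1N_n^r$. In particular, the boundary of the box from Theorem \ref{thm:box} is now recovered with $O(\rho^{1-d})$ points in expectation.

By part ii) and the proof of Corollary \ref{cor:converge}, randomization alone gives this order for convex solution sets and for the shear from Theorem \ref{thm:hair}. When $\kappa=0$, no prescribed choice $r=r(h)\in[0,r_*)$ achieves this for all smooth shears, since Lemma \ref{lem:psi} can be tuned to the new threshold $\theta_m-Lr$.

\section{Conclusion}

The tracked boundary need not resemble the boundary of the reachable set, even when that set is a box. In the limit, it can deviate only at unstable values of the endpoint map. Its size can have any of the exponents $d-1$, $d-\frac12$ and $d$ in $1/\rho$ for reachable sets with piecewise smooth boundary. On uniform meshes, the scheme \eqref{random:scheme} with $\kappa=1$ recovers the correct limit and, for such sets, the exponent $d-1$ in expectation.

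\medskip

Our counterexamples and the randomized scheme use uniform meshes, and we have not analyzed them on the meshes selected by the greedy refinement of \cite{RW}. We do not know whether Theorem \ref{thm:box} holds in some dimension below six. It also remains open whether the unmodified scheme has $O(\rho^{1-d})$ boundary points for all linear systems with convex data.

\end{document}
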